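\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{enumitem}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\title{\Large Static Panel IV without Additive Separability:\\
Minimax Rates for Every Covariate Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double machine learning for static panels with instrumental variables lets covariates act nonlinearly, but requires them to act in the same way in every unit. We determine what can be learnt about the treatment effect when this additive separability is dropped, so that each unit has its own $s$-H\"older nuisance functions of $d$ covariates. For every covariate design, with any number $N$ of units and $T\ge2$ of waves, the minimax error is of order $\rho=\min_j\{\eps_{(j)}^2+j^{-1/2}\}$ divided by the first-stage coefficient. Here $\eps_{(j)}$ is the $j$th smallest error with which a wave can be interpolated from the other waves of its unit. A finite-sample Anderson--Rubin set attains this rate, and $\rho$ is also the order of first-stage strength below which valid confidence sets must be unbounded. For continuously distributed covariates we find the exact order of $\rho$. In short panels with $d\ge2$ it is $N^{-2/(d+4)}$ for all $s\ge1$, so neither smoothness nor further waves help. With one covariate, each extra derivative that is matched by an extra wave multiplies the effective sample size by $\log N$. The parametric rate is attainable exactly when $N=O(T^{4s/d-1})$.

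\medskip
\noindent\textbf{Keywords:} Anderson--Rubin test, minimax rate, nonseparable fixed effects, panel data, stayers, weak identification, Whitney extension.\\
\textbf{JEL codes:} C14, C23, C26.
\end{abstract}

\section{Introduction}

Control of time-invariant confounders is a leading reason for using panel data. Differencing provides this control only if the confounders enter additively. In the panel instrumental variables (IV) model of \citet[henceforth BCNP]{bcnp}, the outcome, the treatment and the instrument each depend on covariates $X_{it}$ and omitted variables $\xi_i$ through an unknown function. The last of BCNP's six assumptions makes each function the sum of a term in $X_{it}$ and a term in $\xi_i$, after which double machine learning (DML) can be applied to first differences. Regional unemployment may then affect voting in an arbitrarily nonlinear way, but it must do so identically in every region.

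This paper asks what remains when additive separability is removed, and answers the question up to constant factors. First, we show that one number $\rho$, which depends only on the observed covariates and the smoothness class, governs the problem. It is built from the errors with which a smooth function at one wave can be recovered from the other waves of the same unit. If $\pi$ is the first-stage coefficient, the minimax error for the treatment effect is of order $\rho/|\pi|$. No condition is placed on the covariates, which may be discrete, clustered or trending. Second, we construct an Anderson--Rubin (AR) confidence set that is valid in finite samples and attains this rate. It is bounded with high probability once $|\pi|$ exceeds a multiple of $\rho$, and no valid procedure can lower the order of this threshold. The lower bounds hold at data generating processes that are in fact separable, so pre-testing separability cannot avoid them.

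We then evaluate $\rho$ for continuously distributed covariates, jointly in $N$ and $T$. With $T$ fixed, $d\ge2$ covariates and smoothness $s\ge1$, the rate is $N^{-2/(d+4)}$. It is attained by first-difference IV on the units whose covariates barely move. One might expect more derivatives and more waves to allow better contrasts, as higher-order kernels do in nonparametric regression. They do not, except when $d=1$, where they contribute an exactly determined power of $\log N$. The cost of dropping separability is therefore large. With six continuous controls, as in BCNP's two European applications, the rate is $N^{-1/5}$, and bounded confidence sets require $N\pi^2$ to be of order at least $N^{3/5}$.

Our results connect three strands of the literature. The first concerns panels with nonseparable heterogeneity. BCNP build on \citet{ccddhnr} and \citet{cp}, and the latter also impose separability. \citet{chamberlain} treats finitely many unit-specific coefficients, and \citet{gp} show that estimation becomes irregular when there are as many coefficients as waves. The use of stayers and near-stayers is well established \citep{hk,evdokimov,hw}, and \citet{cdghn} estimate structural and causal effects in general nonseparable panels. To our knowledge, it was not known whether matching near-stayers can be improved upon when each unit has its own smooth functions.

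The closest technical work is on variance estimation and the partially linear model in a single sample, which corresponds to $N=1$. On a regular grid of $n$ points, the minimax rate for the error variance is $n^{-1/2}+n^{-2s/d}$ \citep{wbcl,clw}. Under random design, close pairs do better \citep{rltv,sgwh}. For $s>1$ and $d>4s$, \citet{dmrw} and \citet{al} reach $n^{-2(s+1)/(d+4)}$ by correcting a close pair with a local polynomial, and \citet{al} prove a lower bound that matches up to a factor $e^{-C\sqrt{\log n}}$. These results concern grids or independently sampled designs. Ours gives matching bounds at each individual design, and it does so for variance estimation as well. Its main tools are the finiteness principle of \citet{fa,fb} and a selection argument that turns overlapping contrasts into a well-conditioned family. We borrow the sign perturbations in our lower bound from \citet{rtlv}. In evaluating $\rho$ for random designs we use the two-scale configuration just mentioned, and a three-point interpolation device which \citet{al} also use to remove logarithms.

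Finally, we draw on work on weak identification. Our confidence set combines the test of \citet{ar} with a worst-case bias bound \citep{ak}, as \citet{nr} do for regression discontinuity designs. The deduction of unboundedness from proximity to an unidentified law is that of \citet{gh} and \citet{dufour}.

Section~\ref{sec:frame} sets out the model. Section~\ref{sec:inf} gives the upper and lower bounds for an arbitrary design. Section~\ref{sec:app} applies them to particular designs, and Section~\ref{sec:conc} concludes. All propositions are proved in Appendix~\ref{sec:proofs}.

\section{Econometric Framework for Nonseparable Panel IV}\label{sec:frame}

\subsection{Notation}

We observe an outcome $Y_{it}$, a treatment $D_{it}$, a scalar instrument $Z_{it}$ and covariates $X_{it}\in\R^d$, for units $i=1,\dots,N$ and waves $t=1,\dots,T$, where $N\ge1$ and $T\ge2$. We call $X_i=(X_{i1},\dots,X_{iT})$ the \emph{path} of unit $i$, and the collection $X$ of all paths the \emph{design}. Other symbols without subscripts, such as $Y$, denote stacked vectors in $\R^{NT}$. The Euclidean norm is $|\cdot|$.

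Fix $s>0$, and put $\ell=\lceil s\rceil-1$ and $\bar s=\min(s,1)$. The H\"older norm of $f:\R^d\to\R$ is
\[
\|f\|_s=\max\Big\{\max_{|\beta|\le\ell}\sup_x|\partial^\beta f(x)|,\ 
\max_{|\beta|=\ell}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^{s-\ell}}\Big\},
\]
where $|\beta|$ is the order of the multi-index. For a path $x$, let
\[
\F(x)=\{(f(x_1),\dots,f(x_T))':\|f\|_s\le1\}.
\]
This set is convex and symmetric, and it is compact by the Arzel\`a--Ascoli theorem. Unless $T$ is said to be fixed, the positive constants $c$ and $C$, and those implicit in $\asymp$, do not depend on $N$, $T$, the design or the radii introduced below.

\subsection{Model and Assumptions}

Before imposing separability, BCNP work with the conditional means $l_0^*$, $r_0^*$ and $m_0^*$ of the outcome, treatment and instrument given $(X_{it},\xi_i)$. With a constant treatment effect $\theta$ and first-stage coefficient $\pi$, their equations have the reduced form
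\begin{align}
Y_{it}&=\pi\theta Z_{it}+g(X_{it},\xi_i)+U_{it},\label{eq:y}\\
D_{it}&=\pi Z_{it}+h(X_{it},\xi_i)+R_{it},\label{eq:d}\\
Z_{it}&=m(X_{it},\xi_i)+V_{it},\label{eq:z}
\end{align}
where $m=m_0^*$, $h=r_0^*-\pi m_0^*$ and $g=l_0^*-\pi\theta m_0^*$. The nuisance function of the structural equation is $g-\theta h$. As is usual with fixed effects, we restrict neither the dimension of $\xi_i$ nor its dependence on $X_i$.

\begin{assumption}\label{a:err}
\textsc{(Errors)} For a known $\kappa\ge2$, the following hold conditionally on $(X,\xi_1,\dots,\xi_N)$.
\begin{enumerate}
\item $\E(V)=0$ and $\E(U\mid V)=\E(R\mid V)=0$.
\item $\kappa^{-1}I\preceq\Var(V)\preceq\kappa I$, $\Var(U\mid V)\preceq\kappa I$ and $\Var(R\mid V)\preceq\kappa I$.
\item $\Var(V'\Pi V)\le\kappa\rank\Pi$ for every orthogonal projection $\Pi$.
\end{enumerate}
\end{assumption}

\begin{remark}
Part (a) is the strict exogeneity form of a static model without feedback. The correlation between $U$ and $R$ is free, so treatment may be endogenous. Parts (b) and (c) permit heteroskedasticity and serial correlation. Given the bounds in (b), part (c) holds after enlarging $\kappa$ if $V$ is Gaussian. It also holds if $V$ has bounded fourth moments and splits into independent blocks of bounded size.
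\end{remark}

\begin{assumption}\label{a:smooth}
\textsc{(Smooth unit-specific nuisance functions)} There are known radii $L_m,L_g\in(0,1]$ with the following property. For every $\xi$, after subtraction of constants that may depend on $\xi$, the function $m(\cdot,\xi)$ has H\"older norm at most $L_m$, and $g(\cdot,\xi)$ and $h(\cdot,\xi)$ have H\"older norm at most $L_g$. We write $L=L_mL_g$.
\end{assumption}

\begin{remark}
This replaces the additive separability in BCNP's Assumption 6(a). The subtracted constants are the usual fixed effects, and they remain unrestricted. Larger radii are covered by rescaling the data and $\kappa$.
\end{remark}

\subsection{First-differencing without Separability}

Let a tilde denote a first difference, and put $\mathcal X_{it}=(X_{i,t-1},X_{it})$. With exact learners and identity weights, panel IV DML uses the residual $\dot Z_{it}=\widetilde Z_{it}-\E(\widetilde Z_{it}\mid\mathcal X_{it})$ and its counterparts $\dot Y_{it}$ and $\dot D_{it}$.

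\begin{proposition}[Moments of Panel IV DML]\label{p:dml}
Under Assumptions~\ref{a:err} and~\ref{a:smooth}, for $t\ge2$,
\begin{align*}
\E\{\dot Z_{it}(\dot Y_{it}-\theta\dot D_{it})\}&=\E\,\Cov(\widetilde m_{it},\widetilde g_{it}-\theta\widetilde h_{it}\mid\mathcal X_{it}),\\
\E\{\dot Z_{it}(\dot D_{it}-\pi\dot Z_{it})\}&=\E\,\Cov(\widetilde m_{it},\widetilde h_{it}\mid\mathcal X_{it}).
\end{align*}
\end{proposition}

\begin{remark}
The structural moment thus remains valid if either $m$ or $g-\theta h$ is separable. It can fail when neither is. For example, let $X_{it}\in[0,1]$, $h=0$ and $m=g=\xi x$ with a small scalar $\xi$. The moment is then $\E\{\widetilde X_{it}^2\Var(\xi_i\mid\mathcal X_{it})\}$. In the same way, the second identity shows that an irrelevant instrument can have a nonzero population first stage.
\end{remark}

\section{Estimation and Inference}\label{sec:inf}

In this section the design is arbitrary, and all probabilities are conditional on it.

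\subsection{Interpolation Gaps}

\begin{definition}[Gap and Design Rate]\label{d:gap}
The gap of wave $t$ on a path $x$ is
\[
\eps_t(x)=\max\{f(x_t):\ \|f\|_s\le1,\ f(x_v)=0\text{ for all }v\ne t\}\in[0,1].
\]
Let $\eps_{(1)}\le\dots\le\eps_{(NT)}$ be the ordered values of $\eps_{it}=\eps_t(X_i)$. The design rate is
\begin{equation}\label{eq:rho}
\rho=\rho(X)=\min_{1\le j\le NT}\big\{L\eps_{(j)}^2+j^{-1/2}\big\}.
\end{equation}
\end{definition}

The gap is the optimal recovery error \citep{mr} at a wave that has been left out. It vanishes for a stayer, that is, when another wave of the unit has the same covariates. We always have $(NT)^{-1/2}\le\rho\le2$. Moreover, if exactly $j$ gaps are at most $\eps$, then
\begin{equation}\label{eq:sand}
\min\{L\eps^2,\,j^{-1/2}\}\ \le\ \rho\ \le\ L\eps^2+j^{-1/2},
\end{equation}
with $0^{-1/2}=\infty$. To see the lower bound, consider separately the indices in \eqref{eq:rho} up to $j$ and those above $j$.

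\subsection{The Estimator and its AR Confidence Set}

\begin{definition}[Contrast Projection]
An orthogonal projection $\Pi$ on $\R^{NT}$ of rank $M\ge1$, chosen from the design, is a contrast projection with tolerance $b$ if it annihilates the $N$ unit dummies and
\[
|\Pi y|^2\le Mb^2\qquad\text{for all }y\in\F(X_1)\times\dots\times\F(X_N).
\]
\end{definition}

\begin{definition}[Estimator and AR Confidence Set]
Given such a projection and $\alpha\in(0,1)$, let $\widehat\theta=Z'\Pi Y/Z'\Pi D$ and
\begin{align}
CS&=\big\{\theta_0\in\R:\ |Z'\Pi(Y-\theta_0D)|\le(1+|\theta_0|)M\Gamma\big\},\label{eq:cs}\\
\Gamma&=Lb^2+(\kappa+b^2)\sqrt{2/(\alpha M)}.\notag
\end{align}
\end{definition}

\begin{proposition}[Upper Bound for Every Design]\label{p:up}
Suppose that Assumptions~\ref{a:err} and~\ref{a:smooth} hold.
\begin{enumerate}
\item For every contrast projection and every $(\pi,\theta)\in\R^2$, $\Pr(\theta\in CS)\ge1-\alpha$.
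\item There is $C=C(s,d,\kappa,\alpha)$ such that every design has a contrast projection with the following property. Whenever $|\pi|\ge C\rho$, with probability at least $1-\alpha-C\rho^2$,
\[
\widehat\theta\in CS\qquad\text{and}\qquad
\sup_{\theta_0\in CS}|\theta_0-\theta|\le C(1+|\theta|)\frac{\rho}{|\pi|}.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
The set \eqref{eq:cs} is bounded if $|Z'\Pi D|>M\Gamma$, and unbounded if $|Z'\Pi D|<M\Gamma$. This comparison takes the place of the first-stage $F$-test. Additive wave effects can be allowed by keeping only the part of the range of $\Pi$ that is orthogonal to the wave dummies. This lowers the rank by at most $T$ and does not increase $|\Pi y|$, so it affects only constants when $M\ge2T$.
\end{remark}

\subsection{Lower Bounds and Weak Identification}

We call a confidence set \emph{valid} if it covers $\theta$ with probability at least $1-\alpha$ whenever \eqref{eq:y}--\eqref{eq:z} and Assumptions~\ref{a:err} and~\ref{a:smooth} hold.

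\begin{proposition}[Lower Bound for Every Design]\label{p:low}
There is $c_0=c_0(s,d)\in(0,1/8]$ such that, for every design and every $\tau\in(0,c_0\rho]$, the model contains the following pairs of laws $(P,Q)$. In each pair, all nuisance functions vanish under $P$, and the total variation distance between the laws of the data is at most $2\tau/\rho$.
\begin{enumerate}
\item For any $\pi\ne0$, a pair with first stage $\pi$, in which $\theta=\tau/\pi$ under $P$ and $\theta=0$ under $Q$. Hence every estimator errs by at least $\tau/(2|\pi|)$, with probability at least $1/2-\tau/\rho$, under one of them. Under $P$, every valid confidence set has diameter at least $\tau/|\pi|$ with probability at least $1-2\alpha-2\tau/\rho$.
\item A pair in which $\pi=\tau$ under $P$ and $\pi=0$ under $Q$. Hence, under $P$, every valid confidence set is unbounded with probability at least $1-\alpha-2\tau/\rho$.
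\end{enumerate}
\end{proposition}

Together, Propositions~\ref{p:up} and~\ref{p:low} show that uniformly consistent estimation of a bounded $\theta$ with a fixed first stage $\pi\neq0$ is possible exactly when $\rho\to0$. In that case the minimax rate is $\rho/|\pi|$, and the boundary of weak identification is $|\pi|\asymp\rho$.

\begin{remark}
The two bounds match because of a dichotomy, stated as Lemma~\ref{l:key}. Any set of waves with small gaps yields a proportional number of orthonormal contrasts that nearly annihilate every smooth function. On the remaining waves, one smooth function can reproduce any pattern of small signs, so heterogeneity can imitate noise exactly. The laws in Proposition~\ref{p:low} have a binary instrument, no feedback and errors that are independent over time.
\end{remark}

\begin{remark}
The gap enters \eqref{eq:rho} squared because $\Pi$ shrinks both $m$ and $g$. This is the gain from modelling the instrument, as BCNP do. If $m$ is only bounded by $L_m$ around its intercept, the same proofs give \eqref{eq:rho} with $\eps_{(j)}$ in place of $\eps_{(j)}^2$. In the notation of the Appendix, the upper bound then uses $|\Pi m|^2\le kML_m^2$, since $\Pi$ involves at most $kM$ coordinates, and the lower bound uses $a_{it}=L_m/2$.
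\end{remark}

\section{Applications: Covariate Designs}\label{sec:app}

\subsection{Continuously Distributed Covariates}

\begin{assumption}\label{a:des}
\textsc{(Continuous covariates)} The paths are independent across units. For some $\lambda\ge1$, the density of $X_{it}$ given the earlier waves is supported on $[0,1]^d$, where it lies between $1/\lambda$ and $\lambda$.
\end{assumption}

Put $\nu=\min(\lfloor s\rfloor,T-1)-1$ if $d=1$ and $s\ge1$, and $\nu=0$ otherwise. Define
\begin{equation}\label{eq:rate}
\Lambda=\max\big\{1,\ L\sqrt{NT}\,T^{-2s/d}\big\},\qquad
\rho_{N,T}=\frac{\Lambda^{d/(4\bar s+d)}}{\sqrt{NT}\,\{\log(e\Lambda)\}^{2\nu/5}}.
\end{equation}

\begin{proposition}[Exact Rate in $N$ and $T$]\label{p:rate}
Suppose that Assumption~\ref{a:des} holds. For each $\eta>0$ there is $C=C(s,d,\lambda,\eta)$ such that, for all $N\ge1$, $T\ge2$ and $L\in(0,1]$,
\[
\Pr\{C^{-1}\rho_{N,T}\le\rho(X)\le C\rho_{N,T}\}\ge1-\eta.
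\]
The lower bounds also hold without conditioning on the design. For $\tau\le c_0\rho_{N,T}$, pairs with the parameter values in Proposition~\ref{p:low} can be chosen with independent units, so that the joint laws of design and data are within total variation distance $C\tau/\rho_{N,T}$.
\end{proposition}

For fixed $T$ and $L$, formula \eqref{eq:rate} gives
\[
\rho_{N,T}\asymp
\begin{cases}
N^{-2s/(4s+d)}, & s\le1,\\[2pt]
N^{-2/(d+4)}, & s\ge1,\ d\ge2,\\[2pt]
\big\{N(\log N)^{\min(\lfloor s\rfloor,\,T-1)-1}\big\}^{-2/5}, & s\ge1,\ d=1.
\end{cases}
\]
In general, $\rho_{N,T}\asymp(NT)^{-1/2}$ if and only if $L^2N=O(T^{4s/d-1})$.

\begin{remark}[Optimality of near-stayers]
Let $T$ and $L$ be fixed, with $s\ge1$ and $d\ge2$. Keep the units with $|X_{i2}-X_{i1}|\le\delta_N=N^{-1/(d+4)}$, and let $\Pi$ project on their differences between the first two waves. Then $M\asymp N\delta_N^d$ in probability, and we can take $b^2=d\delta_N^2/2$. Thus $\Gamma\asymp N^{-2/(d+4)}$, and first-difference IV on these units, with no controls, is rate optimal. By Proposition~\ref{p:low}(b), bounded valid inference cannot be guaranteed unless $N\pi^2$ is of order at least $N^{d/(d+4)}$.
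\end{remark}

\begin{remark}[Source of the logarithms]
On the line, a function with $q$ bounded derivatives that vanishes at $q$ points is bounded by the product of the distances to them. A product of $q$ independent uniform distances is below $u$ with probability of order $u\log^{q-1}(e/u)$. In higher dimensions, a second neighbour helps only if it is nearly collinear with the first, or if further neighbours are also close. Such configurations are too rare to produce even a logarithm.
\end{remark}

\subsection{Stayers and Trends}

\begin{proposition}[Other Short Panels]\label{p:short}
Let $T$ and $L$ be fixed, let the paths be independent and identically distributed, and put $\mu_i=\min_{t\ne v}|X_{it}-X_{iv}|$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item If $\mu_i$ has essential infimum zero, then $\rho\to0$ almost surely. Otherwise $\rho$ stays above a positive constant.
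\item If $\Pr(\mu_i=0)>0$, then $\sqrt N\rho$ is almost surely bounded. Otherwise $\sqrt N\rho\to\infty$ almost surely.
\item Let $X_{it}=X_{i1}+(t-1)\Delta_i$, where $\Delta_i$ has a density on $\R^d$ that is bounded above and away from zero near the origin. Then $\rho\asymp N^{-2s'/(4s'+d)}$ in probability, with $s'=\min(s,T-1)$.
\end{enumerate}
\end{proposition}

Near-stayers are therefore necessary and sufficient for uniform consistency in a short panel, and exact stayers for the root-$N$ rate. Part (c) shows that the saturation at $s=1$ comes from the geometry of the paths. When covariates follow linear trends, smoothness and further waves do improve the exponent.

\subsection{A Single Unit}

When $N=1$ and $D=Z$, our model is the partially linear regression on a fixed design. The same method settles the companion problem of variance estimation.

\begin{proposition}[Variance Estimation for Every Fixed Design]\label{p:var}
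Let $x_1,\dots,x_T\in\R^d$ be arbitrary. Suppose that $Y_t=f(x_t)+U_t$ with $\|f\|_s\le1$, and that the errors are independent, with mean zero, common variance $\sigma^2$ and $\E U_t^4\le6$. The minimax root mean squared error for $\sigma^2$ lies between $c\rho$ and $C\rho$, where $\rho$ is computed with $N=L=1$, and $c$ and $C$ depend only on $s$ and $d$.
\end{proposition}

\begin{remark}
On a regular grid all gaps are of order $T^{-s/d}$, which returns the rate of \citet{clw}. For a typical random design with $s>1$ and $d>4s$, Proposition~\ref{p:rate} gives exactly $T^{-2(s+1)/(d+4)}$. The two-scale rate is thus minimax conditionally on the design. This does not close the bracket of \citet{al}, in whose problem $f$ is chosen before the design is drawn.
\end{remark}

\section{Conclusion}\label{sec:conc}

Additive separability in either the structural or the instrument equation keeps the panel IV DML moment valid. Without it, the attainable accuracy and the required instrument strength are both set by the design rate \eqref{eq:rho}. In short panels with several continuously distributed covariates, no method improves in rate on matching near-stayers.

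Our bounds are sharp in order only, and the critical value in \eqref{eq:cs} is conservative. We have assumed one instrument, a common smoothness index and known radii, and we have not studied numerical performance. Sharp constants and unequal smoothness indices remain open.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We use the following published result.

\medskip
\noindent\textbf{Finiteness principle.} \emph{There are an integer $k\ge2$ and a constant $A\ge1$, depending only on $s$ and $d$, with the following property. Let $x_1,\dots,x_T\in\R^d$ and $y\in\R^T$. Suppose that, for each set $S$ of at most $k$ indices, some $f_S$ with $\|f_S\|_s\le1$ satisfies $f_S(x_t)=y_t$ for $t\in S$. Then some $f$ with $\|f\|_s\le A$ satisfies $f(x_t)=y_t$ for all $t$.}

\medskip
For $s>1$ this is the sharp Whitney theorem for $C^{\ell,\omega}(\R^d)$ with $\omega(r)=r^{s-\ell}$ \citep{fb}; the integer case is in \citet{fa}. For $s\le1$ it follows from \citet{mcshane} and truncation. Repeated points are allowed, since the hypothesis for pairs forces $y$ to agree on them.

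\begin{lemma}\label{l:key}
Fix a path $x$ and write $\eps_t=\eps_t(x)$.
\begin{enumerate}
\item If $|y_t|\le\eps_t/(kA)$ for all $t$, then $y\in\F(x)$.
\item For every nonempty set $B$ of waves there is an orthogonal projection $\Pi$ on $\R^T$ such that $\Pi\mathbf 1=0$, $\rank\Pi\ge\#B/(2k)$ and
\[
|\Pi y|^2\le4A^2(\rank\Pi)\max_{t\in B}\eps_t^2\qquad\text{for all }y\in\F(x).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Part (a).} Let $f_t$ attain the maximum that defines $\eps_t$. If $\#S\le k$, the function $\sum_{t\in S:\,\eps_t>0}(y_t/\eps_t)f_t$ interpolates $y$ on $S$ and has norm at most $1/A$. Now apply the finiteness principle to $Ay$.

\medskip\noindent
\textbf{Step 2: A few waves determine each gap.} Fix $t$. For a set $S$ with $t\notin S$ and $1\le\#S\le k-1$, let $\eps_t(S)$ be the maximum of $f(x_t)$ over functions of norm at most one that vanish at the waves in $S$. Choose $S$ to minimise this quantity, and call the minimum $a$. The vector with entry $a$ at $t$ and zeros elsewhere can be interpolated on any $k$ or fewer indices with norm at most one. The finiteness principle gives $a\le A\eps_t$.

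\medskip\noindent
\textbf{Step 3: Sparse contrasts.} Pick $v_0\in S$ and put $\Phi(f)=f(x_t)-f(x_{v_0})$. Let $\mathcal H$ be the space of H\"older functions that are constant on $\{x_v:v\in S\}$. Since $\|f-f(x_{v_0})\|_s\le2\|f\|_s$, we have $|\Phi(f)|\le2a\|f\|_s$ on $\mathcal H$. By the Hahn--Banach theorem, the restriction of $\Phi$ to $\mathcal H$ has an extension of norm at most $2a$ to the whole H\"older space.

The difference between this extension and $\Phi$ vanishes on $\mathcal H$. It is therefore a linear combination of the functionals $f\mapsto f(x_v)-f(x_{v_0})$ with $v\in S$. Hence the extension is $f\mapsto\sum_vw^t_vf(x_v)$, for a vector $w^t$ with at most $k$ nonzero entries which satisfies
\begin{equation}\label{eq:w}
w^t_t=1,\qquad\mathbf 1'w^t=0,\qquad|y'w^t|\le2A\eps_t\quad\text{for all }y\in\F(x).
\end{equation}

\medskip\noindent
\textbf{Step 4: A well-conditioned family.} Join distinct $t,v\in B$ by an edge if $w^t_v\ne0$ or $w^v_t\ne0$. There are at most $(k-1)\#B$ edges, so the average degree is at most $2k-2$. By Tur\'an's theorem there is an independent set $B_0$ with $\#B_0\ge\#B/(2k-1)$.

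Let $\mathbf W$ have rows $(w^t)'$ for $t\in B_0$. Its columns indexed by $B_0$ form an identity matrix, so $\mathbf W\mathbf W'\succeq I$. The projection $\Pi=\mathbf W'(\mathbf W\mathbf W')^{-1}\mathbf W$ has rank $\#B_0$ and annihilates $\mathbf 1$. Finally $|\Pi y|^2\le|\mathbf Wy|^2$, and \eqref{eq:w} gives part (b).\footnote{For random designs these choices can be made measurably. The gap is upper semicontinuous in $x$ by the Arzel\`a--Ascoli theorem. After replacing $2A$ by $3A$, take $w^t$ to be the first rational vector, in a fixed enumeration, that has at most $k$ nonzero entries and satisfies \eqref{eq:w}. If $\eps_t=0$, another wave has the same covariates and a simple difference qualifies.}
\end{proof}

\subsection{Proof of Proposition~\ref{p:dml}}

The first moment equals $\E\,\Cov(\widetilde Z_{it},\widetilde Y_{it}-\theta\widetilde D_{it}\mid\mathcal X_{it})$. Substitute $Z=m+V$ and $Y-\theta D=g-\theta h+U-\theta R$. By Assumption~\ref{a:err}(a), every covariance that involves $U$, $R$ or $V$ vanishes. The second identity follows in the same way from $D-\pi Z=h+R$. \qed

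\subsection{Proof of Proposition~\ref{p:up}}

We condition on $(X,\xi_1,\dots,\xi_N)$, and write $m$, $g$ and $h$ for the stacked values of the nuisance functions. By Assumption~\ref{a:smooth}, $|\Pi m|^2\le L_m^2Mb^2$, and $|\Pi g|^2$ and $|\Pi h|^2$ are at most $L_g^2Mb^2$.

\medskip\noindent
\textbf{Step 1: Coverage.} Put $E_Y=Z'\Pi(g+U)$ and $E_D=Z'\Pi(h+R)$. Then
\begin{equation}\label{eq:dec}
Z'\Pi(Y-\theta_0D)=\pi(\theta-\theta_0)Z'\Pi Z+E_Y-\theta_0E_D.
\end{equation}
In $E_Y=m'\Pi g+V'\Pi g+Z'\Pi U$, the first term is at most $LMb^2$ in absolute value. The other two have mean zero and are uncorrelated. Their variances sum to at most
\[
\kappa|\Pi g|^2+\kappa\,\E|\Pi Z|^2\le\kappa Mb^2+\kappa(Mb^2+\kappa M)\le M(\kappa+b^2)^2.
\]
The same bounds hold for $E_D$. By Chebyshev's inequality, the event $\mathcal E_1=\{\max(|E_Y|,|E_D|)\le M\Gamma\}$ has probability at least $1-\alpha$. On this event \eqref{eq:dec} gives $\theta\in CS$, which proves part (a).

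\medskip\noindent
\textbf{Step 2: Length.} We have $Z'\Pi Z\ge V'\Pi V+2m'\Pi V$. The right-hand side has mean at least $M/\kappa$ and variance at most $2\kappa M+8\kappa Mb^2$. Thus the event $\mathcal E_2=\{Z'\Pi Z\ge M/(2\kappa)\}$ fails with probability at most $8\kappa^3(1+4b^2)/M$.

On $\mathcal E_1\cap\mathcal E_2$, identity \eqref{eq:dec} shows that each $\theta_0\in CS$ satisfies
\[
|\pi||\theta_0-\theta|\le4\kappa\Gamma(1+|\theta_0|)\le4\kappa\Gamma(1+|\theta|+|\theta_0-\theta|).
\]
If $|\pi|\ge8\kappa\Gamma$, it follows that $|\theta_0-\theta|\le8\kappa\Gamma(1+|\theta|)/|\pi|$. In that case also $|Z'\Pi D|=|\pi Z'\Pi Z+E_D|\ge3M\Gamma>0$, so $\widehat\theta$ is defined and lies in $CS$.

\medskip\noindent
\textbf{Step 3: Choice of projection.} Let $j$ attain the minimum in \eqref{eq:rho}, and select $j$ observations with the smallest gaps. Apply Lemma~\ref{l:key}(b) to the selected waves of each unit. Let $\Pi$ be the resulting block-diagonal projection, with a zero block for each unit that has no selected wave. It has rank $M\ge j/(2k)$ and tolerance $b=2A\eps_{(j)}\le2A$. Hence $\Gamma\le C\rho$ and $1/M\le2k\rho^2$, and Step 2 proves part (b). \qed

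\subsection{Proof of Proposition~\ref{p:low}}

Put $c_0=1/(2k^2A^2)$, so that $\tau\le1/4$. Let $B=\{(i,t):L\eps_{it}^2<\rho/2\}$. If $B$ is nonempty, taking $j=\#B$ in \eqref{eq:rho} gives $\rho\le\rho/2+(\#B)^{-1/2}$. In all cases, therefore,
\begin{equation}\label{eq:B}
\#B\le4/\rho^2.
\end{equation}

\medskip\noindent
\textbf{Step 1: Two laws for a pair of signs.} Under $P$, let the pairs $(Z_{it},W_{it})\in\{-1,1\}^2$ be independent, with probability mass function $(1+\tau zw)/4$. Then $\E Z_{it}=0$ and $\E(W_{it}\mid Z)=\tau Z_{it}$.

To define $Q$, put $a_{it}=a'_{it}=0$ on $B$, and off $B$ put
\[
a_{it}=\frac{L_m\eps_{it}}{kA},\qquad a'_{it}=\frac{\tau}{a_{it}}\le\frac{L_g\eps_{it}}{kA}.
\]
The inequality holds because $\tau\le c_0\rho\le L\eps_{it}^2/(kA)^2$. Both numbers are at most $1/2$. Draw independent uniform signs $\omega_{it}$, and let $\xi_i=(X_i,\omega_{i1},\dots,\omega_{iT})$. By Lemma~\ref{l:key}(a), there are functions $m(\cdot,\xi_i)$ and $f(\cdot,\xi_i)$, of norms at most $L_m$ and $L_g$, such that
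\[
m(X_{it},\xi_i)=a_{it}\omega_{it},\qquad f(X_{it},\xi_i)=a'_{it}\omega_{it}\qquad\text{for all }t.
\]
Given the $\xi_i$, let all $Z_{it}$ and $W_{it}$ be independent signs with these respective means. Then $\E(W_{it}\mid Z,\xi_1,\dots,\xi_N)=f(X_{it},\xi_i)$, so the coefficient on the instrument is zero.

\medskip\noindent
\textbf{Step 2: Distance.} After averaging over $\omega$, the pairs are independent under $Q$, with mass function
\[
\tfrac14\E\{(1+a_{it}\omega_{it}z)(1+a'_{it}\omega_{it}w)\}=\tfrac14(1+a_{it}a'_{it}zw).
\]
Off $B$ this is the mass function under $P$. On $B$ it is uniform, and the $\chi^2$-divergence of $(1+\tau zw)/4$ from the uniform law is $\tau^2$. The Kullback--Leibler divergence of $P$ from $Q$ is thus at most $\tau^2\#B$. By Pinsker's inequality and \eqref{eq:B}, the total variation distance is at most $2\tau/\rho$.

\medskip\noindent
\textbf{Step 3: Embedding in the model.} For part (a), put $Y=W$ and $D=\pi Z+R$, where $R$ is an independent standard normal vector. (The choice $R=0$ also works, and covers $D=Z$.) Under $P$ we have $\theta=\tau/\pi$ and $m=g=h=0$. Under $Q$ we have $\theta=0$, $g=f$ and $h=0$.

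For part (b), put $D=W$, and let $Y$ be an independent standard normal vector. Under $P$ we have $\pi=\tau$, $\theta=0$ and $m=g=h=0$. Under $Q$ we have $\pi=0$, $h=f$ and $g=0$, and the model holds for every $\theta$.

Assumption~\ref{a:smooth} holds by construction. Given the $\xi_i$, the $V_{it}$ are independent and centred, with variances in $[3/4,1]$ and $\Var(V_{it}^2)\le1$. It follows that $\Var(V'\Pi V)\le2\operatorname{tr}(\Pi^2)=2\rank\Pi$. Given also $V$, the entries of $U$ and $R$ are independent and centred, with variances at most one. So Assumption~\ref{a:err} holds.

\medskip\noindent
\textbf{Step 4: Consequences.} In part (a), an estimator cannot be at distance less than $\tau/(2|\pi|)$ from both $0$ and $\tau/\pi$. Its two error probabilities therefore sum to at least $1-2\tau/\rho$. Under $P$, a valid set contains $\tau/\pi$ with probability at least $1-\alpha$, and contains $0$ with probability at least $1-\alpha-2\tau/\rho$. This gives the bound on its diameter.

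In part (b), a valid set contains any given integer with $P$-probability at least $1-\alpha-2\tau/\rho$. By the reverse Fatou lemma, it contains infinitely many integers with at least that probability. \qed

\subsection{Proof of Proposition~\ref{p:rate}}

Constants here may depend on $s$, $d$ and $\lambda$. Put $n=NT$ and $H=T^{-1/d}$, and define
\[
K(u)=\#\{(i,t):\eps_{it}\le H^su\},\qquad p(u)=u^{d/\bar s}\log^\nu(e/u).
\]
We first prove that, for $0<u\le1$,
\begin{equation}\label{eq:count}
\E K(u)\le Cnp(u),\qquad\Pr\{K(Cu)<cnp(u)\}\le\frac{C}{np(u)}.
\end{equation}
We shall use the following identity, which comes from the gamma law of minus the logarithm of a product of independent uniform variables:
\begin{equation}\label{eq:prod}
\operatorname{vol}\{r\in[0,1]^q:r_1\cdots r_q\le u\}=u\sum_{j=0}^{q-1}\frac{\log^j(1/u)}{j!}\asymp u\log^{q-1}(e/u).
\end{equation}

\medskip\noindent
\textbf{Step 1: Deterministic lower bounds on a gap.} Fix a path $x$ and a wave $t$. List the vectors $(x_v-x_t)/H$, $v\ne t$, in order of increasing length as $y_1,\dots,y_{T-1}$. Put $r_j=\min(|y_j|,1)$ for $j<T$, and $r_j=1$ for $j\ge T$. The bounds below are trivial if $r_1=0$, so assume $r_1>0$.

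Fix a smooth function $\psi$ supported in the open unit ball, with $\psi(0)=1$. Let $r\in(0,1]$. Let $\mathsf P$ be a polynomial of degree at most $\ell$ with $\mathsf P(0)=1$, which vanishes at every $y_j$ with $|y_j|<r$. The function $\mathsf P(y)\psi(y/r)$, evaluated at $y=(\,\cdot-x_t)/H$, equals one at $x_t$ and zero at the other waves. By equivalence of norms on polynomials, and because $rH\le1$, its H\"older norm is at most $C(rH)^{-s}\sup_{|y|\le r}|\mathsf P(y)|$. Hence
\[
\eps_t\ge c(rH)^s\Big/\sup_{|y|\le r}|\mathsf P(y)|.
\]

Take $r=r_{\ell+1}$, and let $\mathsf P$ be the product of the factors $1-y'y_j/|y_j|^2$ over those $j$ with $|y_j|<r$. There are at most $\ell$ factors, and each is bounded by $2r/r_j$ on the ball. This gives
\begin{equation}\label{eq:g1}
\eps_t\ge cH^s\,r_1\cdots r_\ell\,r_{\ell+1}^{s-\ell}.
\end{equation}

For $d\ge2$ and $s>1$ we need a refinement. Let $\phi$ be the angle between $y_1$ and $y_2$. We claim that
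\begin{equation}\label{eq:g2}
\eps_t\ge cH^s\,r_1\max(r_2,\sin\phi)\,r_3\cdots r_{\ell+2},
\end{equation}
where the maximum is read as one if $r_2=1$. The bound with $r_2$ in place of the maximum follows from \eqref{eq:g1}. For the other bound, assume $r_2<1$ and $\sin\phi>0$. The basis of $\operatorname{span}(y_1,y_2)$ dual to $(y_1,y_2)$ has lengths $1/(r_j\sin\phi)$. So there is an affine function that equals one at the origin, vanishes at $y_1$ and $y_2$, and has gradient of length at most $2/(r_1\sin\phi)$.

Take $r=r_{\ell+2}$, and multiply this affine function by the earlier factors with $j\ge3$ and $|y_j|<r$. The product has degree at most $\ell$, and on the ball it is bounded by $Cr^\ell/(r_1\sin\phi\;r_3\cdots r_{\ell+1})$. Since $r^{s-\ell}\ge r$, we obtain \eqref{eq:g2}.

\medskip\noindent
\textbf{Step 2: The first bound in \eqref{eq:count}.} Let $G$ be the factor that multiplies $cH^s$ in \eqref{eq:g2} if $d\ge2$ and $s>1$, and in \eqref{eq:g1} otherwise. It suffices to show that $\Pr(G\le u)\le Cp(u)$ for $u<1$. Indeed $p(u/c)\le Cp(u)$ for $u<c\le1$, and $p$ is bounded away from zero on $[c,1]$.

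Let $q$ be the number of the distances $r_j$ appearing in $G$ that are less than one. On the event $G\le u$ we have $1\le q\le\min(\ell+2,T-1)$. Under Assumption~\ref{a:des}, any $q+1$ waves have joint density at most $\lambda^{q+1}$. There are at most $T^q$ ordered choices of neighbours, and rescaling contributes the Jacobian $H^{dq}=T^{-q}$. A union bound gives
\[
\Pr(G\le u)\le C\sum_q\operatorname{vol}\{(y_1,\dots,y_q):|y_1|\le\dots\le|y_q|<1,\ G\le u\},
\]
where $G$ is evaluated with $r_j=1$ for $j>q$. We bound each volume by $Cp(u)$.

\emph{Case $s\le1$.} Here $G=r_1^s$, and the volume is $Cu^{d/s}$.

\emph{Case $s>1$, $d=1$.} If $q\le\lfloor s\rfloor$, then $G=r_1\cdots r_q$ and $q\le\nu+1$, so \eqref{eq:prod} applies. Otherwise $s$ is not an integer, $q=\ell+1$ and $\ell=\nu+1$. Given $r_q$, identity \eqref{eq:prod} bounds the volume in the first $\ell$ coordinates by $Cu\,r_q^{\ell-s}\log^\nu(e/u)$. This is integrable in $r_q$ because $s-\ell<1$.

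\emph{Case $s>1$, $d\ge2$.} For $q=1$ the volume is $Cu^d$. For $q\ge2$, integrate first over the length of $y_1$, with its direction fixed. The result is at most
\[
u^d\{\max(r_2,\sin\phi)\,r_3\cdots r_q\}^{-d}.
\]
For each $j\ge3$, the integral of $|y_j|^{-d}$ over $r_2\le|y_j|\le1$ is at most $C\log(e/r_2)$. Also $\max(r_2,\sin\phi)^{-d}\le r_2^{1/2-d}(\sin\phi)^{-1/2}$. The volume is therefore at most
\[
Cu^d\int_0^\pi(\sin\phi)^{d-5/2}\,d\phi\int_0^1r^{-1/2}\log^{q-2}(e/r)\,dr\le Cu^d.
\]

\medskip\noindent
\textbf{Step 3: Independent cells.} Since each conditional density is at least $1/\lambda$, the paths can be generated sequentially as follows. Each observation receives an independent uniform point, and is independently \emph{marked} with probability $1/\lambda$. A marked observation takes its uniform point as its covariate. An unmarked one draws from the normalised remainder of its conditional density.

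Put $k_0=\binom{\ell+d}{d}+1$ and $k_1=\min(k_0,T)$. If $T\ge k_0$, divide $[0,1]^d$ into $\lfloor T^{1/d}\rfloor^d$ congruent cubes. Otherwise use a single cube. In both cases there are between $cT$ and $T$ cells, with side between $H$ and $CH$.

Call a pair of a unit and a cell \emph{full} if the cell contains at least $k_1$ marked waves of the unit. The number of such waves is binomial with success probability at least $1/(\lambda T)$. So each pair is full with probability at least $\binom{T}{k_1}(\lambda T)^{-k_1}(1-1/T)^T\ge c$. The number of full pairs thus has mean at least $cn$. Changing the mark and uniform point of one observation changes this number by at most one, so its variance is at most $n$ by the Efron--Stein inequality. It is therefore at least $cn/2$, except with probability at most $C/n$.

Condition on the marks and on the cells of the marked observations. In each full pair, the first $k_1$ marked waves $z_0,\dots,z_{k_1-1}$ are independent and uniform in the cell, and different pairs are independent. Step 4 exhibits an event in these points, of probability at least $cp(u)$, on which the gap at $z_0$ is at most $CH^su$. Chebyshev's inequality for the number of pairs in which this event occurs then gives the second bound in \eqref{eq:count}, since $p$ is bounded.

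\medskip\noindent
\textbf{Step 4: A small gap within a cell.} Let $\|f\|_s\le1$, with $f$ vanishing at $z_1,\dots,z_{k_1-1}$. We bound $|f(z_0)|$.

\emph{Case $s\le1$.} We have $|f(z_0)|\le|z_0-z_1|^s$, and $|z_0-z_1|\le Hu^{1/s}$ with probability at least $cu^{d/s}$.

\emph{Case $s>1$, $d=1$.} Put $q=\nu+1\le k_1-1$. On the cell, $f^{(q-1)}$ is Lipschitz with constant $CH^{s-q}$. This is immediate if $T<k_0$, since then $H\ge c$, or if $q=s$. In the remaining case $q=\ell$, and $f$ almost surely has $\ell+1$ distinct zeros in the cell. By Rolle's theorem $f^{(\ell)}$ has a zero there, so $|f^{(\ell)}|\le CH^{s-\ell}$ on the cell. The remainder formula for Lagrange interpolation now gives
\[
|f(z_0)|\le CH^s\prod_{j=1}^q\frac{|z_0-z_j|}{H}.
\]
Given $z_0$, the factors are independent, with densities bounded below on $[0,1/2]$. By \eqref{eq:prod}, their product is at most $u$ with probability at least $cu\log^\nu(e/u)$.

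\emph{Case $s>1$, $d\ge2$.} We show that $|\nabla f|\le CH^{s-1}$ on the cell, on an event in $z_1,\dots,z_{k_1-1}$ of probability at least $c$. This is immediate if $T<k_0$. Otherwise, fix $k_0-1$ interior points of the unit cube at which interpolation by polynomials of degree $\ell$ is unique. With probability at least $c$, the rescaled points $z_1,\dots,z_{k_0-1}$ lie in a fixed neighbourhood of this configuration on which the interpolation matrix has bounded inverse.

Let $f_\ell$ be the Taylor polynomial of degree $\ell$ at the centre of the cell. On the cell, $|f-f_\ell|\le CH^s$ and $|\nabla f-\nabla f_\ell|\le CH^{s-1}$. Thus $|f_\ell(z_j)|\le CH^s$ for $j\ge1$, so $|\nabla f_\ell|\le CH^{s-1}$, and the gradient bound follows. Given these points, $|z_0-z_1|\le Hu$ with probability at least $cu^d$, and then $|f(z_0)|\le CH^su$. This completes the proof of \eqref{eq:count}.

\medskip\noindent
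\textbf{Step 5: The rate.} Put
\[
u_*=\Lambda^{-2\bar s/(4\bar s+d)}\{\log(e\Lambda)\}^{-\nu/5}\in(0,1].
\]
We have $\log(e/u_*)\asymp\log(e\Lambda)$, and $\nu>0$ only if $d=\bar s=1$. Substitution gives
\begin{equation}\label{eq:bal}
np(u_*)\asymp\rho_{N,T}^{-2},\qquad LH^{2s}u_*^2\le\rho_{N,T},
\end{equation}
with equality in the second relation when $\Lambda>1$.

By \eqref{eq:sand}, \eqref{eq:count} and \eqref{eq:bal}, we have $\rho(X)\le C\rho_{N,T}$ except with probability at most $C\rho_{N,T}^2$. If this probability bound exceeds $\eta/2$, the upper bound follows instead from $\rho(X)\le2$, with a constant that depends on $\eta$.

If $\Lambda=1$, then $\rho(X)\ge n^{-1/2}=\rho_{N,T}$. If $\Lambda>1$, Markov's inequality gives $K(u_*)\le C\eta^{-1}\rho_{N,T}^{-2}$ with probability at least $1-\eta/2$. The lower bound then follows from \eqref{eq:sand} with $\eps=H^su_*$.

\medskip\noindent
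\textbf{Step 6: The unconditional lower bound.} Note that $\rho_{N,T}\le1$. Repeat the construction for Proposition~\ref{p:low} with $B=\{(i,t):L\eps_{it}^2<\rho_{N,T}/2\}$. The law of each unit's data now depends only on its own path, and the design has the same law under $P$ and $Q$. The joint Kullback--Leibler divergence is at most $\tau^2\,\E\#B$. If $\Lambda=1$, then $\#B\le n=\rho_{N,T}^{-2}$. If $\Lambda>1$, then $\E\#B\le\E K(u_*)\le C\rho_{N,T}^{-2}$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{p:short}}

Since $T$ is fixed, \eqref{eq:g1} and the H\"older condition give
\[
c\min(\mu_i,1)^s\le\min_t\eps_{it}\le\sqrt d\,\mu_i^{\bar s}.
\]
For fixed $\eps\ge0$, the number of gaps that are at most $\eps$, divided by $N$, converges almost surely to $F(\eps)=\sum_t\Pr(\eps_{it}\le\eps)$.

For part (a), suppose that the essential infimum is zero. Then $F(\eps)>0$ for all $\eps>0$, and \eqref{eq:sand} gives $\limsup\rho\le L\eps^2$ for all such $\eps$. Otherwise the gaps are bounded away from zero, and so is $\rho$.

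For part (b), if $\Pr(\mu_i=0)>0$, then $F(0)>0$, and we use \eqref{eq:sand} with $\eps=0$. Otherwise $F(0)=0$. For each $\eps>0$, \eqref{eq:sand} gives $\liminf\sqrt N\rho\ge F(\eps)^{-1/2}$, which diverges as $\eps\downarrow0$.

For part (c), inequality \eqref{eq:g1} gives $\eps_{it}\ge c\min(|\Delta_i|,1)^{s'}$. Conversely, take the finite difference of order $q=\min(\ell+1,T-1)$ over $q+1$ consecutive waves that include $t$. For a function of norm at most one it is bounded by $C|\Delta_i|^{s'}$, and its coefficient at wave $t$ is a nonzero integer. So $\eps_{it}\le C|\Delta_i|^{s'}$. With $\eps=N^{-s'/(4s'+d)}$, the number of gaps that are at most $\eps$ is therefore of exact order $N\eps^{d/s'}=\eps^{-4}$ in probability. By \eqref{eq:sand}, $\rho\asymp\eps^2$. \qed

\subsection{Proof of Proposition~\ref{p:var}}

For the upper bound, take $\Pi$ from Step 3 of the proof of Proposition~\ref{p:up}. The estimator $Y'\Pi Y/M$ has bias $|\Pi f|^2/M\le b^2$. By independence and the fourth-moment bound, its variance is at most $C(1+b^2)/M$. Its root mean squared error is therefore at most $C\rho$.

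For the lower bound, take $B$ as in \eqref{eq:B}, and put $\tau=c_0\rho\le1/4$. Under $P$, let the $Y_t$ be independent, taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Then $f=0$ and $\sigma^2=1/2$.

Off $B$ we have $\sqrt\tau\le\eps_t/(kA)$. For each sign vector $\omega$, Lemma~\ref{l:key}(a) thus gives a function $f$ of norm at most one, with $f(x_t)=\sqrt\tau\,\omega_t$ off $B$ and $f(x_t)=0$ on $B$. Under $Q_\omega$, let the $Y_t\in\{-1,0,1\}$ be independent, with
\[
\Pr(Y_t=\pm1)=\tfrac12\big\{\tfrac12-\tau+f(x_t)^2\pm f(x_t)\big\}.
\]
Three-point laws of this kind are also used by \citet{al}. Here $Y_t$ has mean $f(x_t)$ and variance $1/2-\tau$. The errors are bounded by $3/2$, so their fourth moments are at most $6$.

The average of $Q_\omega$ over uniform signs is a product law. It agrees with $P$ off $B$, and each coordinate in $B$ has $\chi^2$-divergence $4\tau^2$ from its law under $P$. By Pinsker's inequality and \eqref{eq:B}, the total variation distance is at most $\sqrt8\,c_0<1/2$. Hence every estimator errs by at least $\tau/2$, with probability at least $1/4$, under $P$ or under some $Q_\omega$. Its maximal root mean squared error is at least $c_0\rho/4$. \qed

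\end{document}
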